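# Smaller Mini-batches Converge Faster Almost Surely: A Reversal of the Variance Ordering in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

When linear regression is trained by stochastic gradient descent (SGD), the variance of the gradient and the expected loss are known to decrease with the mini-batch size $b$ in every iteration. We ask whether an individual run obeys this order, and show that in noiseless problems it obeys the opposite one. For almost every dataset and every small enough constant learning rate, with probability one the loss in all late iterations is strictly increasing in $b$, and full-batch gradient descent is the slowest. For larger learning rates, up to the inverse of the largest squared sample norm, the same holds above an explicit threshold on $b$. The dependence of this threshold on the learning rate and the spectral gap is optimal up to logarithms. The order of the moments of the gradient switches at the first moment. The reversal extends to neural networks near a nondegenerate interpolating solution.

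## 1. Introduction

The mini-batch size of SGD is usually viewed as a price paid for accuracy: a larger batch costs more computation and gives a better step. Qian and Klabjan (2020) make this precise for linear regression. With the initial weights and learning rates fixed, they prove that the variance and the second moment of the gradient decrease with $b$ in every iteration. Their Theorem 1 also implies that the expected training loss decreases with $b$.

The same paper hypothesizes that the additional variance of a small batch leads to a lower training loss. For linear regression at equal iteration counts, their theorem rules this out on average. An average over runs, however, may be dominated by a few slow runs. We therefore ask: *if SGD is run once with batch size $b$ and once with $b'>b$, from the same weights and with the same learning rate, which run ends up ahead?*

We answer this for models that can fit the data exactly. Under explicit conditions, the run with the smaller batch ends up ahead with probability one, by a factor growing exponentially in the number of iterations. This happens although it reads fewer samples and has the larger expected loss at all times.

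With one feature the explanation is that a geometric mean is smaller than an arithmetic mean. With several features the updates do not commute, and the statement can fail. Our proof uses the symmetry of the update matrices to write the difference of two convergence rates exactly as a one-step Jensen gap of the function $\log|z|$. This function is concave only on each side of its singularity, and most of the work goes into showing that the singularity contributes little.

Our contributions are the following.

- For noiseless linear regression, the almost sure convergence rate becomes strictly worse with each increase of $b$ beyond a threshold $b_0$. We bound the change from both sides (Theorem 1, Corollary 1). The threshold has no explicit dependence on the dimension, and it is below one for small learning rates.
- Moments of the gradient of order $q\ge1$ decrease with $b$, while for small learning rates a moment of order $q<1$ eventually increases with $b$ (Theorem 2).
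- A threshold is necessary, and its dependence on the learning rate and the spectral gap is sharp up to logarithms (Theorem 3).
- The reversal holds locally for networks of any depth (Theorem 4).

Section 2 discusses earlier work, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Literature Review

Most comparisons of batch sizes concern second moments. Besides Qian and Klabjan (2020), Bordelon and Pehlevan (2021) show that the expected loss at a fixed iteration decreases with $b$ for Gaussian features. Ma et al. (2018) give mean-square rates as functions of $b$ under interpolation. For isotropic Gaussian inputs, Gürbüzbalaban et al. (2021) prove that the tail index of the stationary law increases with $b$, provided that it is at least one. Per iteration, all these results favor the larger batch.

Typical and average behavior are known to differ. Agaskar et al. (2014) distinguish the two error exponents of the randomized Kaczmarz method, and Altschuler and Parrilo (2024) exploit the distinction with random learning rates. Chemnitz and Engel (2024) characterize the stability of interpolating minima under single-sample SGD by the sign of a Lyapunov exponent. We know of no earlier result that orders these exponents in $b$ for general data.

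The closest mathematical precedent is the weak-disorder expansion of Derrida et al. (1987), which formally predicts the coefficient in Theorem 1(iii). It does not give the nonasymptotic comparison of consecutive batch sizes. In our setting a single update can perturb the dynamics by more than the spectral gap, and the update matrices need not preserve a common cone.

Several tools come from the theory of random matrix products. The function $F$ in Lemma 3 is the one used by Benoist and Quint (2016), and its analogue for moments appears in Guivarc'h and Le Page (2016). Lemma 2 is a quantitative form, for our matrices, of the regularity theorem of Guivarc'h (1990). Lemma 4 combines arguments of Hoeffding (1963) and Pinelis (1994). We prove the versions that we need.

## 3. Analysis

Let $L(w)=\frac1n\sum_{i=1}^nL_i(w)$ with $n\ge2$. SGD starts at a fixed $w_0$ and uses a constant learning rate $\alpha>0$:
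$$w_{t+1}^b=w_t^b-\alpha g_t^b,\qquad g_t^b=\frac1b\sum_{i\in\mathcal B_t^b}\nabla L_i(w_t^b).$$
The batches $\mathcal B_t^b$ are independent, uniformly random $b$-element subsets of $\{1,\dots,n\}$, so $b=n$ is gradient descent. We write $\mathcal F_t^b$ for the history before iteration $t$. Runs with different batch sizes may be coupled in any way.

Put $c_b=\frac{n-b}{b(n-1)}$. The variance of a batch average is $c_b$ times the variance of a single sample (Qian and Klabjan, 2020, Lemma 1). The symbol $\operatorname{var}_i$ denotes variance over a uniformly random sample index.

### 3.1. Linear Regression

Let $L_i(w)=\frac12(x_i^\top w-y_i)^2$ with $y_i=x_i^\top w^*$. The component of $w$ orthogonal to all samples affects neither the loss nor the gradients. We therefore restrict to the span of the samples and identify it with $\mathbb R^p$. This covers overparameterized regression. The error $e_t=w_t^b-w^*$ satisfies
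$$e_{t+1}=M_te_t,\qquad M_t=I-\frac{\alpha}{b}\sum_{i\in\mathcal B_t^b}x_ix_i^\top .$$

A standard coupling shows that every convex statistic favors the larger batch.

**Lemma 1.** *For every convex function $\phi$ and every $t$, $\mathbb E\,\phi(w_t^b)$ is nonincreasing in $b$.*

To describe individual runs we need some quantities of the data. Let $R=\max_i\|x_i\|^2$ and $H=\frac1n\sum_ix_ix_i^\top$. Let $\mu\le\mu_2$ be the two smallest eigenvalues of $H$, with $\mu_2=\infty$ if $p=1$. Let $v$ be a unit eigenvector for $\mu$.

**Definition 1.** The dataset is *regular* if the following numbers, which lie in $[0,1]$, are positive:
$$\rho=1-\frac{\mu}{\mu_2},\qquad s=\frac1{2n}\sum_i\Big|\frac{(v^\top x_i)^2}{\mu}-1\Big|,\qquad \delta=\frac1{R^2}\lambda_{\min}\Big(\frac1n\sum_i(v^\top x_i)^2x_ix_i^\top\Big).$$

Thus the slowest direction is unique, the samples do not all act on it equally, and those that act on it span the space. Lebesgue-almost every dataset of any size $n\ge2$ and any dimension is regular. Indeed, a standard Gaussian data matrix almost surely has simple nonzero singular values. Its left singular vector, proportional to $(v^\top x_i)_i$, is uniform on the sphere up to sign, so the coordinates are nonzero and have distinct absolute values.

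From now on the data are regular. We fix $\kappa\in(0,\frac12]$, assume that $\theta:=\alpha R\le1-\kappa$, and set
$$\ell=\log\frac{2n}{\theta\rho s\delta},\qquad b_0=C_0\,\frac{\theta\,\ell^2}{\rho\,s^2}.\tag{1}$$
The constants $C_0$ and $C_1$ (used below) are sufficiently large and depend only on $\kappa$. For fixed data, $b_0\le1$ once $\alpha$ is small enough.

The direction $e_t/\|e_t\|$ is a Markov chain on the unit sphere, and by compactness it has a stationary law. The main estimate says that such a law puts little mass near any hyperplane.

**Lemma 2.** *Let $b_0\le b<n$ and let $\nu$ be stationary for batch size $b$. For every unit vector $a$,*
$$\Big(\int\log^2|a^\top u|\,d\nu(u)\Big)^{1/2}\le C_1e^{3\ell}.$$

Let $M$ and $M'$ denote update matrices for batch sizes $b$ and $b'$. For $b_0\le b<n$ and $e\neq0$, define
$$\gamma_b=\int\mathbb E\log\|Mu\|\,d\nu(u),\qquad F(e)=\int\log|u^\top e|\,d\nu(u).$$
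For batch size $n$ we always take the stationary law to be the point mass at $v$, so that $\gamma_n=\log(1-\alpha\mu)$. The next lemma reduces the comparison of two infinite runs to one step.

**Lemma 3.** *Let $b_0\le b<n$ and $b\le b'\le n$. Then $\mathbb EF(Me)=F(e)+\gamma_b$ for all $e\ne0$. If $u$, $u'$ and $(M,M')$ are independent, and $u,u'$ have stationary laws for $b,b'$, then*
$$\gamma_{b'}-\gamma_b=\mathbb E\log|u'^\top M'u|-\mathbb E\log|u'^\top Mu|.\tag{2}$$
*The number $\gamma_b$ does not depend on the choice of $\nu$.*

If the smaller batch is drawn from inside the larger one, the first bilinear form in (2) is a conditional mean of the second. This leads to our main result.

**Theorem 1.**

*(i) If $b_0\le b<n$ and $L(w_0)>0$, then $\frac1{2t}\log L(w_t^b)\to\gamma_b$ almost surely. More precisely, for all $t\ge1$ and $z>0$,*
$$\mathbb P\Big(\Big|\frac1{2t}\log\frac{L(w_t^b)}{L(w_0)}-\gamma_b\Big|\ge z\Big)\le2\exp\Big(-\frac{tz^2}{C_1e^{6\ell}}\Big).$$

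*(ii) For all $b_0\le b<b'\le n$,*
$$\frac{s^2(\alpha\mu)^2}{4}\;\le\;\frac{\gamma_{b'}-\gamma_b}{c_b-c_{b'}}\;\le\;\frac{5\,\theta\alpha\mu}{\kappa^2}.$$
*In particular, $\gamma_b$ is strictly increasing in $b$ on this range.*

*(iii) For fixed data and every $b$, as $\alpha\to0$,*
$$\gamma_b=\log(1-\alpha\mu)-\tfrac12\alpha^2c_b\operatorname{var}_i\big((v^\top x_i)^2\big)+o(\alpha^2).$$

In the next two statements we assume $L(w_0)>0$. When $b'=n$ we also assume $v^\top e_0\neq0$, since gradient descent cannot create a component along $v$.

**Corollary 1.** *Let $b_0\le b<b'\le n$. Almost surely, the ratios*
$$\frac{L(w_t^b)}{L(w_t^{b'})},\qquad\frac{\|\nabla L(w_t^b)\|}{\|\nabla L(w_t^{b'})\|},\qquad\frac{\operatorname{var}(g_t^b\mid\mathcal F_t^b)}{\operatorname{var}(g_t^{b'}\mid\mathcal F_t^{b'})}\quad(\text{the last for }b'<n)$$
*tend to zero exponentially fast. In particular, if $b_0\le1$, then almost surely*
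$$L(w_t^1)<L(w_t^2)<\dots<L(w_t^n)\quad\text{for all large }t.$$

So the variance of $g_t^b$ given the initial weights decreases with $b$, while on $b_0\le b<n$ its variance given the current weights eventually increases with $b$. The next theorem finds the moment at which the order switches.

**Theorem 2.** *Let $b_0\le b<b'\le n$, and consider the ratio $\mathbb E\|\nabla L(w_t^b)\|^q\big/\,\mathbb E\|\nabla L(w_t^{b'})\|^q$. If $q\ge1$, it is at least one for every $t$. If $0<q<1$ and $q(1-q)\ge e^{-\ell}$, it tends to zero exponentially fast.*

The last condition holds for every fixed $q\in(0,1)$ once $\alpha$ is small. Finally, the factor $\theta/\rho$ in (1) cannot be improved.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $\alpha,\rho\in(0,c]$ and every $n$ divisible by 6, there is a regular dataset in $\mathbb R^3$ with gap $\rho$, $R\in[\frac12,1]$, $s=\frac13$ and $\delta\ge c$, such that*
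$$L(w_t^b)/L(w_t^n)\to\infty\quad\text{almost surely}$$
*whenever $L(w_0)>0$ and $b\le\min\{n/2,\ \alpha/(60\rho)\}$.*

On these datasets, when $n$ is large enough to contain both ranges, batches below a constant times $\theta/\rho$ lose to gradient descent. Batches above a constant times $\ell^2\theta/\rho$ beat gradient descent and every larger batch.

### 3.2. Networks near an Interpolating Solution

Now let $L_i=\frac12r_i^2$, where $r_i(w)=f(x_i;w)-y_i$ is the residual of a network with scalar output. Suppose that $r(w^*)=0$, that $r=(r_1,\dots,r_n)$ is continuously differentiable near $w^*$, and that its Jacobian has constant rank there. We compute the quantities of Section 3.1 from the tangent features $\nabla r_i(w^*)$.

**Theorem 4.** *Suppose that the tangent features are regular and $\theta\le1-\kappa$. As $w_0\to w^*$ with $L(w_0)>0$, the probability of the following event tends to one: every run with $b_0\le b<n$ converges to a point of zero loss, and $L(w_t^b)/L(w_t^{b'})\to0$ exponentially fast for all $b_0\le b<b'<n$.*

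The rank condition holds whenever the tangent features are linearly independent. It also holds for a linear network of any depth whose teacher $w^*$ computes a nonzero map. In that case the tangent features are the images of the inputs under a fixed injective linear map, so they are regular for almost every set of inputs. For these networks, Theorem 4 proves a local, pathwise form of the hypothesis that smaller batches give a lower loss.

## 4. Examples

We give three exact examples in place of simulations.

**Mean and median.** Take $p=1$, $n=2$, $\alpha x_1^2=0.9$ and $\alpha x_2^2=0.1$. Each step of gradient descent multiplies the loss by $0.25$. Each step with $b=1$ multiplies it by $0.01$ or $0.81$. After 20 steps, the ratio $L(w^1_t)/L(w^2_t)$ has mean $1.64^{20}\approx2\cdot10^4$ and median $0.36^{20}\approx10^{-9}$.

**The condition $\theta<1$ is needed.** Take $p=1$, with $\alpha x_i^2=1$ for half of the samples and $\alpha x_i^2=\frac12$ for the rest. Here $\rho,s,\delta$ do not depend on $n$. Every run with $b\le n/2$ reaches zero loss in finite time almost surely, so these batch sizes are not strictly ordered.

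**Interpolation is needed.** Suppose that some sample gradient is nonzero at the least-squares solution. Then SGD with $b<n$ and a constant learning rate does not converge, while gradient descent does.

## 5. Summary and Future Work

For regular noiseless regression and $b\ge b_0$, a smaller batch is worse for convex statistics and eventually better on almost every run. The comparison is at equal learning rates, and it concerns late iterations. By Theorem 1(ii), the relative gain in the exponent is at most $5\theta/(\kappa^2b)$, so the reversal may take long to appear.

We have not determined the best dependence of $b_0$ on $s$ and $\ell$, nor the general order below $b_0$. It would also be interesting to treat momentum and epoch-based sampling, where the symmetry or the independence behind (2) is lost.

## A. Proofs

### A.1. Proofs of Results in Section 3.1

**Proof of Lemma 1.** Draw a batch of size $b'$ and then a uniform subset of it of size $b$. We call this the *nested coupling*. The conditional mean of $M$ given the larger batch is $M'$. Use this coupling independently in all iterations. Given all the larger batches, the factors $M_t$ remain independent, so the conditional mean of $w_t^b$ is $w_t^{b'}$. Jensen's inequality gives the claim. ∎

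**Notation and constants.** Let $b_0\le b<n$, $m=\alpha\mu$ and $\varepsilon=\theta/b$. Every update matrix is symmetric and satisfies $\kappa I\preceq M\preceq I$. We have $e^\ell\ge4$ and $n^{-2}\le c_b\le1/b$. Also $\delta R^2\le\frac1n\sum_i(v^\top x_i)^4\le R\mu$, so $m\ge\theta\delta$. For $b<b'\le n$, the difference $\Delta=c_b-c_{b'}$ is at least $n^{-2}$. Hence
$$\Delta s^2m^2\ge4e^{-2\ell}.\tag{3}$$

For a constant $K\ge1$, put
$$\lambda=K\ell,\qquad\eta=\frac{\kappa^2\rho\theta^2\delta}{16n^2}\ge\frac{\kappa^2}{4}e^{-2\ell},\qquad\zeta=2e^{-\kappa\lambda/8},\qquad\beta=\frac{8\sqrt\zeta}{\eta}.$$
The letter $C$ denotes constants, at least one, that depend only on $\kappa$. Finitely many occur, and none depends on $K$ or $C_0$. We choose first $K$ and then $C_0$ so that each of them satisfies
$$C\lambda\eta^{-1}\sqrt\beta\le e^{-4\ell},\qquad C\lambda^2\varepsilon\le\rho s^2.\tag{4}$$
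The first choice is possible because $\lambda\eta^{-1}\sqrt\beta\le CK\ell e^{3\ell-\kappa K\ell/32}$ and $\ell\ge1$. The second is possible because $\lambda^2\varepsilon\le K^2\rho s^2/C_0$. In particular, $\beta\le e^{-8\ell}$ and $\zeta\le\eta/16$.

For $w\ne0$ let $\psi(w)=(v^\top w)^2/\|w\|^2$. For a unit vector $u$ write
$$\psi=\psi(u),\qquad h=\alpha u^\top Hu\in[m,\theta],\qquad h_\perp=h-m\psi,\qquad Mu=\bar u+N,$$
where $\bar u=(I-\alpha H)u$. Then $\mathbb EN=0$ and $\|N\|\le\theta$. We use the inequalities
$$h-m\ge\rho h_\perp\ge\rho(1-\psi)h,\qquad\|\bar u\|^2\le(1-m)^2-\kappa(h-m).\tag{5}$$
The first chain follows from $h-m=h_\perp-m(1-\psi)$, $m(1-\psi)\le(1-\rho)h_\perp$ and $m\le h$. The last inequality holds because $(1-m)^2-(1-m')^2\ge\kappa(m'-m)$ for each eigenvalue $m'$ of $\alpha H$.

Finally, let $Pf(u)=\mathbb Ef(Mu/\|Mu\|)$, and define
$$\mathcal G=\{u:\psi(u)>1-\kappa/4\},\qquad V(u)=e^{\lambda(1-\kappa/4-\psi(u))}.$$
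Outside $\mathcal G$ we have $V\ge1$.

**Lemma 4.** *We have $\mathbb E\|N\|^2\le\varepsilon h$. If $\tau\ge1$ and $8\tau^2\varepsilon\le1$, then $\mathbb E\big[\|N\|^2e^{\tau\|N\|}\big]\le16\varepsilon h$.*

*Proof.* Draw indices $i_1,\dots,i_b$ independently and uniformly, and set $\xi_j=\frac\alpha b(H-x_{i_j}x_{i_j}^\top)u$. These vectors are centered, $\|\xi_j\|\le\varepsilon$, and $\sum_j\mathbb E\|\xi_j\|^2\le\varepsilon h$.

Complete the set of distinct indices uniformly at random to a batch of size $b$. By symmetry the batch is uniform, and given the batch each $i_j$ is uniform on it. So $N$ is a conditional mean of $\sum_j\xi_j$, and the first claim follows.

The function $\chi(x)=\cosh(2\tau\|x\|)$ is convex, and its Hessian is at most $4\tau^2\chi(x)I$. Also $\chi(x+y)\le e^{2\tau\varepsilon}\chi(x)\le2\chi(x)$ for $\|y\|\le\varepsilon$. Taylor's formula gives $\mathbb E\chi(x+\xi_j)\le\chi(x)(1+4\tau^2\mathbb E\|\xi_j\|^2)$. By induction and Jensen's inequality,
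$$\mathbb E\chi(N)\le e^{4\tau^2\varepsilon h}\le1+8\tau^2\varepsilon h.$$
Now use $z^2e^z\le2(\cosh2z-1)$ with $z=\tau\|N\|$. ∎

**Lemma 5.** *There is a centered random variable $Y$ with $|Y|\le C\sqrt\psi\,\|N\|$ such that*
$$\psi(Mu)-\psi\ge\kappa\psi(h-m)+Y+\tfrac12(v^\top N)^2-C\psi\|N\|^2.$$

*Proof.* Let $\bar\psi=\psi(\bar u)=(1-m)^2\psi/\|\bar u\|^2$. By (5) and $\kappa\le\|\bar u\|\le1$,
$$\psi+\kappa\psi(h-m)\le\bar\psi\le\psi/\kappa^2.$$
The matrix $Q=vv^\top-\bar\psi I$ satisfies $\bar u^\top Q\bar u=0$, so
$$\psi(Mu)-\bar\psi=\frac{2N^\top Q\bar u+(v^\top N)^2-\bar\psi\|N\|^2}{\|Mu\|^2}.$$
Set $Y=2N^\top Q\bar u/\|\bar u\|^2$, and note that $|N^\top Q\bar u|\le\sqrt\psi\,|v^\top N|+C\psi\|N\|$. The numbers $\|Mu\|^{-2}$ and $\|\bar u\|^{-2}$ lie in $[1,\kappa^{-2}]$ and differ by at most $C\|N\|$. Replacing $2N^\top Q\bar u/\|Mu\|^2$ by $Y$ therefore costs at most
$$C\|N\|\big(\sqrt\psi\,|v^\top N|+\psi\|N\|\big)\le\tfrac12(v^\top N)^2+C\psi\|N\|^2.$$
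The other two terms sum to at least $(v^\top N)^2-C\psi\|N\|^2$. ∎

**Lemma 6.** *If $\psi(u)\le1-\kappa/8$, then $PV(u)\le e^{-\eta}V(u)$. Otherwise $PV(u)\le\zeta$.*

*Proof.* Put $X=-\lambda Y+C\lambda\psi\|N\|^2$, with the constant of Lemma 5, and $A=(v^\top N)^2\le1$. Then $|X|\le C\lambda\sqrt\psi\,\|N\|$. Since $\lambda\ge1$, Lemma 5 gives $PV/V\le e^{-\kappa\psi(h-m)}\,\mathbb Ee^{X-A/2}$. Moreover,
$$e^{X-A/2}\le\tfrac12e^{2X}+\tfrac12e^{-A}\le1+X+X^2e^{2|X|}-\tfrac14A.$$
Lemma 4 applies with $\tau=C\lambda$ by (4), and yields
$$\log(PV/V)\le-\kappa\psi(h-m)+C\lambda^2\varepsilon\psi h-\tfrac14\mathbb EA.$$
By (4), the coefficient $C\lambda^2\varepsilon$ is at most $\kappa^2\rho/16$. Thus $PV\le2V$ everywhere, which proves the second claim.

If $\psi\le1-\kappa/8$, then (5) gives $\kappa(h-m)\ge\kappa^2\rho h/8$, so
$$\log(PV/V)\le-\frac{\kappa^2\rho}{16}\psi h-\frac14\mathbb EA\le-\frac{\kappa^2\rho}{16n^2}\big(\psi h+n^2\,\mathbb EA\big).$$
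Finally,
$$n^2\,\mathbb EA\ge\operatorname{var}_i\big(\alpha v^\top x_ix_i^\top u\big)\ge\theta^2\delta-m^2\psi\ge\theta^2\delta-\psi h.$$
Hence $\log(PV/V)\le-\eta$. ∎

Call a probability measure $\nu$ on the sphere *aligned* if
$$\nu(\mathcal G^c)\le\beta\qquad\text{and}\qquad\int\psi\,(h-m)\,d\nu\le C\varepsilon m.\tag{6}$$

Every stationary law for $b$ is aligned. Indeed, Lemma 6 gives $\int V\,d\nu\le e^{-\eta}\int V\,d\nu+\zeta$, so $\nu(\mathcal G^c)\le2\zeta/\eta\le\beta$. Integrating Lemma 5 and using Lemma 4 gives
$$\kappa\int\psi(h-m)\,d\nu\le C\varepsilon\int\psi h\,d\nu\le C\varepsilon\int\psi(h-m)\,d\nu+C\varepsilon m,$$
and $C\varepsilon\le\kappa/2$ by (4).

A measure that is aligned for a larger batch size is also aligned for $b$, because $\varepsilon$ decreases with the batch size. The point mass at $v$ is aligned as well.

**Lemma 7.** *(a) Let $u,u'\in\mathcal G$, with signs chosen so that $v^\top u>0$ and $v^\top u'>0$. Then $u'^\top u\ge1-\kappa/2$, and $u'^\top Mu\in[\kappa/2,1]$ for every update matrix $M$.*

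*(b) Let $D(u,u')=\operatorname{var}_i(\alpha u'^\top x_ix_i^\top u)$. If $\nu$ and $\nu'$ are aligned, then*
$$\tfrac34s^2m^2\le\iint_{\mathcal G\times\mathcal G}D\,d\nu\,d\nu'\le2\theta m.$$

*Proof.* (a) Write $u=zv+u_\perp$ and $u'=z'v+u'_\perp$, with $u_\perp,u_\perp'$ orthogonal to $v$. Then $zz'\ge1-\kappa/4$ and $\|u_\perp\|\|u'_\perp\|\le\kappa/4$, which gives the first bound. Since $\|M-\frac{1+\kappa}2I\|\le\frac{1-\kappa}2$,
$$u'^\top Mu\ge\tfrac{1+\kappa}2\big(1-\tfrac\kappa2\big)-\tfrac{1-\kappa}2\ge\tfrac\kappa2.$$

(b) We have $D\le\theta h(u)$. By (6) and (4), $\int_{\mathcal G}h\,d\nu\le m+2C\varepsilon m\le2m$. This proves the upper bound.

For the lower bound let $\mathcal G_1=\{u\in\mathcal G:h_\perp\le s^2m/100\}$. On $\mathcal G$ we have $\psi(h-m)\ge\rho h_\perp/2$. Markov's inequality, (6) and (4) give
$$\nu(\mathcal G_1)\ge1-\beta-\frac{C\varepsilon}{\rho s^2}\ge0.9,$$
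and the same holds for $\nu'$. It suffices to show that $D\ge s^2m^2$ on $\mathcal G_1\times\mathcal G_1$. With signs as in (a), write
$$\alpha u'^\top x_ix_i^\top u=zz'\alpha(v^\top x_i)^2+d_i,\qquad d_i=\alpha(x_i^\top u'_\perp)(x_i^\top u)+\alpha z'(x_i^\top v)(x_i^\top u_\perp).$$
By Cauchy–Schwarz and $h(u)\le2m$,
$$\frac1n\sum_i|d_i|\le\sqrt{h_\perp(u')h(u)}+\sqrt{m\,h_\perp(u)}\le\frac{sm}4.$$
The mean absolute deviation of $\alpha(v^\top x_i)^2$ from its mean is $2sm$. That of $\alpha u'^\top x_ix_i^\top u$ is therefore at least $\frac34\cdot2sm-2\cdot\frac{sm}4=sm$. The standard deviation is at least as large. ∎

**Proof of Lemma 2.** Let $U=1+V$, so that $1\le U\le2e^\lambda$. By Lemma 6, $PU\le U-\frac\eta2V+\zeta$. Since $V\ge U/2$ outside $\mathcal G$,
$$PU\le U\exp\big(\zeta-\tfrac\eta4\mathbf 1_{\mathcal G^c}\big).$$
Start the direction chain $(u_k)$ from any law, and let $T_t$ count the indices $0\le k<t$ with $u_k\notin\mathcal G$. Then $U(u_t)e^{\eta T_t/4-\zeta t}$ is a supermartingale. As $\zeta\le\eta/16$,
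$$\mathbb P(T_t\ge t/2)\le2e^{\lambda-\eta t/16}.\tag{7}$$

Now take $u_0\sim\nu$ and independent update matrices $M_1,\dots,M_{t-1}$. For $0\le k<t$, let $u_k$ be the direction of $M_k\cdots M_1u_0$, and let $a_k$ be the direction of $M_{k+1}\cdots M_{t-1}a$. Read backwards, $(a_k)$ is the direction chain started at $a$.

Apply (7) to both sequences. Outside an event of probability at most $4e^{\lambda-\eta t/16}$, there is an index $k$ with $u_k,a_k\in\mathcal G$. By the symmetry of the matrices and Lemma 7(a), we then have
$$|a^\top u_{t-1}|\ge|a^\top M_{t-1}\cdots M_1u_0|\ge\kappa^{t-1}|a_k^\top u_k|\ge\kappa^t.$$
Since $u_{t-1}\sim\nu$, this shows that $\nu(|a^\top u|<\kappa^t)\le4e^{\lambda-\eta t/16}$ for all integers $t\ge1$. Integrating this tail, capped at one, gives
$$\Big(\int\log^2|a^\top u|\,d\nu\Big)^{1/2}\le C\lambda/\eta.\tag{8}$$
The right side is at most $CKe^{3\ell}$. ∎

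**Proof of Lemma 3.** All the logarithms are integrable by (8), applied conditionally on everything except $u$. By the symmetry of $M$ and the stationarity of $\nu$,
$$\mathbb EF(Me)=\int\mathbb E\log|(Mu)^\top e|\,d\nu(u)=\gamma_b+F(e).$$
Let $\nu'$ be the law of $u'$. Integrating over $e=u'$ gives $\mathbb E\log|u'^\top Mu|=\gamma_b+\int F\,d\nu'$.

On the other hand, $F(ce)=F(e)+\log c$ for $c>0$. The symmetry of $M'$ and the stationarity of $\nu'$ therefore give
$$\mathbb E\log|u'^\top M'u|=\mathbb EF(M'u')=\gamma_{b'}+\int F\,d\nu'.$$
Subtracting proves (2). If $b'=b$, the right side of (2) vanishes for any two stationary laws, so they give the same $\gamma_b$. ∎

**Proof of Theorem 1.** (i) By Lemma 3, $X_t=F(e_t)-F(e_0)-t\gamma_b$ is a martingale. By (8), $|F(e)-\log\|e\||\le C\lambda/\eta$. Also $\mu\|e_t\|^2\le2L(w_t^b)\le R\|e_t\|^2$, and $\log(R/\mu)\le\log(1/\delta)\le\ell$. Hence some $\Gamma=C\lambda/\eta$ bounds both the increments of $X_t$ and
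$$\Big|\tfrac12\log\frac{L(w_t^b)}{L(w_0)}-t\gamma_b-X_t\Big|.$$
If $tz\ge2\Gamma$, Azuma's inequality bounds the probability in the theorem by $2e^{-tz^2/(8\Gamma^2)}$. If $tz<2\Gamma$, this bound exceeds one. Since $\Gamma\le CKe^{3\ell}$, the inequality follows. The Borel–Cantelli lemma gives the limit.

(ii) Use the nested coupling in (2), and put $Z=u'^\top Mu$ and $Z'=u'^\top M'u$. For fixed $u,u'$, the variable $Z'$ is the conditional mean of $Z$ given the larger batch. Therefore
$$\mathbb E\big[(Z-Z')^2\mid u,u'\big]=\Delta\,D(u,u').\tag{9}$$
On $\mathcal G\times\mathcal G$ we may assume that $Z,Z'\in[\kappa/2,1]$, by Lemma 7(a). Taylor's formula gives
$$\tfrac12(Z-Z')^2\le\log Z'-\log Z+\frac{Z-Z'}{Z'}\le\frac2{\kappa^2}(Z-Z')^2.$$
The term $(Z-Z')/Z'$ has conditional mean zero. By (9) and Lemma 7(b), the contribution of $\mathcal G\times\mathcal G$ to (2) lies between $\frac38\Delta s^2m^2$ and $4\kappa^{-2}\Delta\theta m$.

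The complementary event has probability at most $2\beta$. By (8), both $\log|Z|$ and $\log|Z'|$ have $L^2$ norm at most $C\lambda/\eta$. By Cauchy–Schwarz, (4) and (3), the contribution of this event has absolute value at most
$$C\lambda\eta^{-1}\sqrt\beta\le e^{-4\ell}\le\tfrac1{64}\Delta s^2m^2.$$
Since $s^2m^2\le\theta m$, both bounds follow.

(iii) The case $b=n$ is trivial. Otherwise take $\kappa=\frac12$, $b'=n$, and $\alpha$ so small that $b_0\le1$. Then $u'=v$, $Z'=(1-m)v^\top u$ and $Z-Z'=O(\alpha)$. Since $e^{-4\ell}=O(\alpha^4)$, the same expansion gives
$$\gamma_n-\gamma_b=\frac{c_b}2\,(1+O(\alpha))\int_{\mathcal G}\frac{D(u,v)}{\psi(u)}\,d\nu+O(\alpha^4).$$
By (5) and (6), $\int\psi(1-\psi)\,d\nu\le C\varepsilon/\rho\to0$ and $\nu(\mathcal G)\to1$. So $\nu$ concentrates at $\pm v$. The function $D(u,v)/\alpha^2$ is continuous, does not depend on $\alpha$, and equals $\operatorname{var}_i((v^\top x_i)^2)$ at $u=\pm v$. ∎

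**Proof of Corollary 1.** The quantities $L(w_t^b)$ and $\|\nabla L(w_t^b)\|^2$ are positive definite quadratic forms in $e_t$. For $b<n$, so is $\operatorname{var}(g_t^b\mid\mathcal F_t^b)=c_b\operatorname{var}_i(x_ix_i^\top e_t)$. Indeed, if this form vanished at some $e\ne0$, then $x_ix_i^\top e=He\ne0$ for all $i$. This would force $p=1$ and $s=0$.

By Theorem 1(i), each of these forms has exponent $2\gamma_b$ almost surely. For $b=n$, the first two have exponent $2\gamma_n$ because $v^\top e_0\ne0$. Now apply Theorem 1(ii). ∎

**Proof of Theorem 2.** The case $q\ge1$ follows from Lemma 1. Let $0<q<1$ and $b_0\le b<n$. The Schauder–Tychonoff fixed point theorem gives a probability measure $\nu$ on the sphere and a number $k_b>0$ such that
$$\int\mathbb E\big[\|Mu\|^qf(Mu/\|Mu\|)\big]\,d\nu(u)=k_b\int f\,d\nu\tag{10}$$
for all continuous $f$. For batch size $n$ take the point mass at $v$ and $k_n=(1-m)^q$.

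*The moments decay like $k_b^t$.* The function $F_q(e)=\int|u^\top e|^q\,d\nu(u)$ satisfies $\mathbb EF_q(Me)=k_bF_q(e)$. Its zero set is thus a proper subspace that is invariant under every update matrix. If this subspace were nonzero, its unit sphere would carry a stationary law, contradicting Lemma 2.

So $F_q(e)$ is comparable to $\|e\|^q$, and $\mathbb E\|\nabla L(w_t^b)\|^q$ is comparable to $k_b^t$, with constants independent of $t$. The latter also holds for batch size $n$, since $v^\top e_0\ne0$. Jensen's inequality and Theorem 1 give
$$k_b\ge e^{q\gamma_b}\ge(1-m)^qe^{-5q\varepsilon m/\kappa^2}.$$

*The measure $\nu$ is aligned.* By (5), Lemma 4 and $\varepsilon\le\kappa/2$,
$$\mathbb E\|Mu\|^2\le(1-m)^2-\tfrac\kappa2(h-m)+\varepsilon m.$$
It follows that
$$\Lambda(u):=k_b^{-1}\big(\mathbb E\|Mu\|^2\big)^{q/2}\le\exp\Big(-\frac{q\kappa}4(h-m)+Cq\varepsilon m\Big).$$
By (4) and (5), $\Lambda\le2$ everywhere, and $\Lambda\le1$ where $\psi\le1-\kappa/8$. Applying the Cauchy–Schwarz and Jensen inequalities in (10), we obtain
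$$\int f\,d\nu\le\int\Lambda\sqrt{P(f^2)}\,d\nu.$$
Take $f=\sqrt V$. Lemma 6 gives $(1-e^{-\eta/2})\int\sqrt V\,d\nu\le2\sqrt\zeta$, so $\nu(\mathcal G^c)\le\beta$. Next take $f=1$, and use $e^{-z}\le1-z/2$ on $[0,1]$. This gives
$$e^{-Cq\varepsilon m}\le1-\frac{q\kappa}8\int(h-m)\,d\nu,$$
so $\int(h-m)\,d\nu\le C\varepsilon m$. Thus (6) holds.

*Comparison.* Draw $u,u'$ independently from the measures in (10) for $b,b'$. Define $Z,Z'$ by the nested coupling as before. By (10) and the symmetry of the matrices,
$$(k_{b'}-k_b)\,\mathbb E|u'^\top u|^q=\mathbb E|Z'|^q-\mathbb E|Z|^q.$$
On $(0,1]$ the second derivative of $z^q$ is at most $-q(1-q)$. Use Taylor's formula, (9) and Lemma 7 on $\mathcal G\times\mathcal G$, and use $|Z|\le1$ elsewhere. By (3), the right side is at least
$$\tfrac38q(1-q)\Delta s^2m^2-2\beta\ge\tfrac32e^{-3\ell}-2e^{-8\ell}>0.$$
Hence $k_b<k_{b'}$. ∎

**Proof of Theorem 3.** Let $a_1,\dots,a_6$ be unit vectors along the six axes through opposite vertices of a regular icosahedron. They satisfy $(a_j^\top a_k)^2=\frac15$ for $j\ne k$. The vertices form a spherical 5-design, so every unit vector $u$ satisfies
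$$\frac16\sum_j(a_j^\top u)^2=\frac13,\qquad\frac16\sum_j(a_j^\top u)^4=\frac15.$$

Put $v=a_1$ and $T=I-(1-\sqrt{1-\rho})vv^\top$. The dataset consists of $n/6$ copies of each $Ta_j$. Then $H=T^2/3$ has eigenvalues $\frac{1-\rho}3,\frac13,\frac13$, and $R=1-\rho/5$. The ratios $(v^\top x_i)^2/\mu$ equal $3$ for one sixth of the samples and $\frac35$ for the others. Thus $s=\frac13$ and $\delta\ge(1-\rho)^2/15$.

The covariance of $N$ is $c_b\alpha^2$ times that of $x_ix_i^\top u$, and $\|N\|\le\alpha$. Expanding $\log\|\bar u+N\|$ to second order gives, uniformly in $u$, $b$ and $n$,
$$\begin{aligned}\mathbb E\log\|Mu\|&=\log\|\bar u\|+\frac{c_b\alpha^2}2\Big(\operatorname{var}_j(a_ja_j^\top u)-2\operatorname{var}_j\big((a_j^\top u)^2\big)+O(\alpha+\rho)\Big)\\&=\log\|\bar u\|+c_b\alpha^2\Big(\frac1{45}+O(\alpha+\rho)\Big).\end{aligned}$$
Here the two variances are $\frac13-\frac19$ and $\frac15-\frac19$.

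We have $\log\|\bar u\|\ge\log(1-\alpha/3)\ge\gamma_n-\alpha\rho/2$. In the stated range of $b$, we also have $c_b\ge1/(2b)\ge30\rho/\alpha$. If $c$ is small enough, every unit $u$ therefore satisfies
$$\mathbb E\log\|Mu\|\ge\gamma_n-\frac{\alpha\rho}2+\frac{c_b\alpha^2}{50}\ge\gamma_n+\frac{\alpha\rho}{10}.$$
The strong law for bounded martingale differences gives $\liminf_t\frac1t\log\|e_t\|>\gamma_n$ almost surely. Since $L(w_t^n)\le e^{2t\gamma_n}L(w_0)$, the claim follows. ∎

### A.2. Proofs of Results in Section 3.2

**Proof of Theorem 4.** In this proof the constants may depend on the network. Let $J$ be the Jacobian of $r$ at $w^*$, with pseudoinverse $J^+$, and put $e(w)=J^+r(w)$. This vector lies in the span of the tangent features.

By the constant rank theorem, $r$ maps a neighborhood of $w^*$ onto a $C^1$ submanifold whose tangent space at $0$ is the range of $J$. Hence, as $w\to w^*$,
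$$r(w)=Je(w)+o(\|e(w)\|),$$
and $L(w)$ is comparable to $\|e(w)\|^2$.

Fix $b_0\le b<n$. Write $e_t=e(w_t^b)$, and let $M_t$ be the update matrix formed from the tangent features. By the continuity of the Jacobian, as $w_t^b\to w^*$,
$$w_{t+1}^b-w_t^b=(M_t-I)e_t+o(\|e_t\|),\qquad r(w_{t+1}^b)-r(w_t^b)=J(w_{t+1}^b-w_t^b)+o(\|e_t\|).$$
The matrix $J^+J$ is the identity on the span of the tangent features. So for every $\omega>0$ there is a ball around $w^*$ on which, for all batches,
$$\|e_{t+1}-M_te_t\|\le\omega\|e_t\|,\qquad\|w_{t+1}^b-w_t^b\|\le2\|e_t\|.\tag{11}$$
Take $\omega\le\min\{m/4,\kappa/2\}$, and let $\sigma$ be the exit time from this ball.

Since $M^2\preceq M$, we have $\mathbb E\|Me\|\le\sqrt{1-m}\,\|e\|\le(1-m/2)\|e\|$. Together with (11), this gives
$$\mathbb E\big[\|e_t\|\mathbf 1_{t<\sigma}\big]\le(1-m/4)^t\|e_0\|.$$
The expected length of the path up to time $\sigma$ is thus at most $8\|e_0\|/m$. By Markov's inequality, $\mathbb P(\sigma<\infty)\to0$ as $w_0\to w^*$. On $\{\sigma=\infty\}$ the run converges almost surely to a point of zero loss, and $e_t\ne0$ for all $t$ by (11).

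Let $F$ be the function of Lemma 3 for the tangent features. By Lemma 2, hyperplanes are $\nu$-null and the functions $u\mapsto\log|a^\top u|$, for unit $a$, are uniformly integrable. So $F$ is continuous away from zero, and uniformly continuous on $\{\kappa/2\le\|e\|\le2\}$. Given $z>0$, we may use (11) and $F(ce)=F(e)+\log c$ to choose $\omega$ so small that
$$|F(e_{t+1})-F(M_te_t)|\le z\qquad\text{for all }t<\sigma.$$
By Lemma 3, the variables $\big(F(M_te_t)-F(e_t)-\gamma_b\big)\mathbf 1_{t<\sigma}$ are bounded martingale differences. Almost surely on $\{\sigma=\infty\}$, every limit point of $\frac1{2t}\log L(w_t^b)$ therefore lies within $z$ of $\gamma_b$.

By Theorem 1(ii), we can take $z$ smaller than half of every gap $\gamma_{b+1}-\gamma_b$ with $b_0\le b<n$. A union bound over the finitely many batch sizes completes the proof. ∎
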